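# Sharp Limits on Shaping Convex Level Sets with Submodular Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lovász extensions encode priors on level sets. We ask how well they can encode the prior that the level sets of an image are convex. For $p$ pixels and Gaussian noise of variance $\sigma^2$, we show that the smallest worst-case squared error attainable by *any* submodular function is $\sigma^2p^{3/7}$, up to a logarithmic factor. The lower bound already holds for one straight edge, where a convex non-submodular penalty has polylogarithmic error. It rests on a Cauchy–Crofton inequality for arbitrary submodular functions. The rate is attained, for convex level sets that are not thin, by a cut function of range $p^{1/14}$, and this exponent for the range cannot be lowered. For the number of mislabelled pixels along a straight edge, the optimal exponent is $1/3$.

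## 1 Introduction

Bach [1] showed that the Lovász extension of a submodular function is a convex relaxation of a prior on level sets. There are $2^p$ values to choose, so one may hope to express much more than the short boundaries favored by the total variation. Some shape priors are indeed submodular, such as being star-shaped about a given point [2], whereas convexity is usually imposed through non-submodular energies [3]. In this paper, we fix the prior, namely convex level sets, and optimize over the submodular function.

Existing guarantees concern specific penalties. For piecewise constant images with $O(p^{1/2})$ jumps, the nearest-neighbor total variation has squared error at most $\sigma^2p^{1/2}$ up to logarithms [4]. On axis-parallel rectangles its error is $\sigma^2p^{1/4}$, and this is tight for that penalty [5, 6]. Chatterjee and Goswami [5, Section 3.6] observed numerically that the gain disappears on a diagonal edge. Larger neighborhoods approximate Euclidean length better [7], but we know of no lower bound that covers all graphs, let alone hypergraphs, hidden nodes or general submodular functions.

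Our results are as follows.

- In Section 3, we prove a Cauchy–Crofton inequality for submodular functions, with no assumption of locality, symmetry or translation invariance.
- In Section 4, we deduce that every convex submodular penalty has squared error at least of order $\sigma^2p^{3/7}$ on some straight edge. At fixed contrast, every submodular segmentation mislabels at least of order $p^{1/3}$ pixels. We also extend the exponent $1/4$ of [5, 6] from the total variation to all submodular penalties.
- In Section 5, we attain the exponents $3/7$ and $1/3$ with explicit cuts. Higher-order terms can therefore gain at most logarithmic factors.
- In Section 6, we show that convexity of the penalty alone imposes no polynomial loss on straight edges.

**Notation.** The pixels are $V=\{1,\dots,n\}^2\subset\Omega=[1,n]^2$, and $p=n^2$. We take $n$ to be a power of two larger than an absolute constant. We write $s(A)=\sum_{x\in A}s_x$, and $\|\cdot\|$ for the Euclidean norm. Positive constants $c,C$ are absolute, and $C_\rho$ depends only on $\rho$. We observe $z=w^*+\sigma\varepsilon$, with $\varepsilon$ standard Gaussian, and set
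$$\hat w=\arg\min_w \tfrac12\|w-z\|^2+f(w),\qquad \mathcal R(f,w^*)=\mathbb E\|\hat w-w^*\|^2 .$$
The regularization parameter is included in $f$.

## 2 Review of Submodular Penalties

The facts in this section can be found in [8].

**Lovász extension.** Let $F$ be submodular with $F(\varnothing)=0$, and let $B(F)=\{s:\ s(A)\le F(A)\ \forall A,\ s(V)=F(V)\}$. Its Lovász extension is $f(w)=\max_{s\in B(F)}s^\top w$. For $w\ge0$, it equals $\int_0^\infty F(\{w\ge t\})\,dt$. A maximizer $s$ is the *greedy vector*, formed by the increments of $F$ along a decreasing ordering of $w$.

**Level sets of the estimate.** For a Lovász extension, $s=z-\hat w$ lies in $B(F)$. Every level set $\hat A=\{\hat w\ge\alpha\}$ satisfies $s(\hat A)=F(\hat A)$ and minimizes $F(A)-z(A)+\alpha|A|$.

**Convex submodular penalties.** We use this name for closed proper convex functions with $f(u\vee v)+f(u\wedge v)\le f(u)+f(v)$. They include all Lovász extensions, in particular the noisy cuts and order-statistic penalties of [1]. They also include sums of these with separable convex terms, box constraints and convex functions of differences $w_x-w_y$.

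## 3 Properties of Submodular Functions on Half-planes

Let
$$H(a,b)=\{x\in V:\ x_2\le ax_1+b\},\qquad \mathcal H=\{H(a,b):\ |a|\le\tfrac1{16},\ \tfrac n4\le b\le\tfrac{3n}4\}.$$
If $L$ is the set of pixels on a line, let $L^-$ be the set of pixels strictly below that line, and $L^+=L^-\cup L$. The *stiffness* of a submodular function $\Phi$ along $L$ is
$$\kappa(L)=\sum_{x\in L}\big[\Phi(L^-\cup\{x\})-\Phi(L^-)+\Phi(L^+\setminus\{x\})-\Phi(L^+)\big]\ge0 .$$
It measures the resistance of a straight edge to one-pixel defects. Let $\mathcal L_q$ be the family of lines whose slope lies in $[0,\frac1{32}]$ and has reduced denominator $q$, and whose intercept lies in $[\frac{7n}{16},\frac{9n}{16}]\cap\frac1q\mathbb Z$.

**Proposition 1 (Cauchy–Crofton inequality).** *Let $\Phi:2^V\to\mathbb R_+$ be submodular, with $\Phi\le M$ on $\mathcal H$. Then*
$$\sum_{q\ge1}q\sum_{L\in\mathcal L_q}\kappa(L)\le144\,nM .$$

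For an undirected cut, $\kappa(L)$ is four times the weight of the edges inside $L$. The inequality then reflects the fact that long edges are cut by many lines [7]. A general $\Phi$ has no edges. We instead build a convex function of the slope whose kinks dominate the stiffness. This is modelled on the relation between surface tension and step energy in lattice models [9].

Counting rational slopes, as in Jarník's bound for lattice points on convex curves [10], gives the form that we use.

**Corollary 1.** *In addition, let $\tau>0$ and $1\le D\le n/8$. Suppose that for each $H\in\mathcal H$ there is $\gamma\in\mathbb R^V$ with $\|\gamma\|^2\le D$ and $\Phi(H\Delta\{x\})-\Phi(H)\ge\tau(1-\gamma_x)$ for all $x$. Then $M\ge c\,\tau n^4/D^3$.*

## 4 Lower Bounds

**Theorem 1 (Denoising).** *For every convex submodular penalty $f$ and every $\nu\ge\sigma$,*
$$\max_{H\in\mathcal H}\mathcal R(f,\nu1_H)\ge c\,\sigma^2p^{3/7}.$$

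**Theorem 2 (Level set estimation).** *Let $f$ be any Lovász extension, $\alpha\in\mathbb R$ and $\nu>0$. With $w^*=\nu1_H$,*
$$\max_{H\in\mathcal H}\mathbb E\,\big|\{\hat w\ge\alpha\}\,\Delta\,H\big|\ge c\,e^{-\nu^2/\sigma^2}p^{1/3}.$$

Some comments on these statements:

- The penalty may depend on $n$, $\sigma$ and $\nu$, but not on the edge or on the data. The bounds hold at each fixed contrast, and no small-noise limit is taken.
- The exponent $3/7$ comes from a conflict between noise and bias, of the kind studied for seminorms in [11]. A risk $\sigma^2D$ requires stiffness in all directions with denominator up to about $n/D$. By Proposition 1, this costs a squared bias of order $\sigma^2(n/D)^6$. Hence $D^7\gtrsim n^6$.
- Theorem 2 covers maximum a posteriori segmentation [12] with any submodular energy. In particular, thresholding does not remove the polynomial loss.

The next proposition treats two restricted problems. We say that $F$ has *range* $R$ if $F(A\cup\{x\})-F(A)$, for $x\notin A$, depends only on the part of $A$ within $\ell_\infty$-distance $R$ of $x$. Let $\mathcal H_0$ consist of the sets $\{x_i\le b\}$ and $\{x_i>b\}$, for $i\in\{1,2\}$ and $n/4\le b\le3n/4$.

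**Proposition 2 (Short range, axis-parallel edges).** *Let $\nu\ge\sigma$.*

*(i) If $F$ is submodular with integer range $R\ge1$, then $\max_{H\in\mathcal H}\mathcal R(f,\nu1_H)\ge c\sigma^2n/R$.*

*(ii) For every convex submodular penalty, $\max_{H\in\mathcal H_0}\mathcal R(f,\nu1_H)\ge c\sigma^2p^{1/4}$.*

By [6, Corollary 4.6], the usual total variation attains the bound in (ii) up to logarithms. It is thus nearly the best submodular penalty for axis-parallel edges. By (i), it is not for slanted ones.

## 5 Optimal Cut Functions

**Regular shapes.** A convex set $K\subset\Omega$ is *$\rho$-regular* if one of the following holds:

- (a) it contains a disc of radius $\rho\operatorname{diam}K$ and lies at distance at least $\rho n$ from $\partial\Omega$;
- (b) it is the intersection of $\Omega$ with a closed half-plane, and both $K$ and $\Omega\setminus K$ contain a disc of radius $\rho n$.

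No smoothness is required, so polygons are allowed. Let $\mathcal W(k,\rho)$ be the set of images $\alpha1_V+\sum_{i=1}^k\nu_i1_{K_i\cap V}$, with $\alpha\in\mathbb R$, $\nu_i>0$, and $\rho$-regular sets $K_1\supset\dots\supset K_k$. The images of Theorem 1 belong to $\mathcal W(1,\frac1{16})$.

**Denoising.** Put $\lambda=16\sigma\sqrt{\log n}$ and $\mu=4\sigma\log n$. With sums over unordered pairs of pixels, let
$$f_R(w)=\mu\sum_{\|x-y\|_1=1}|w_x-w_y|+\lambda\sum_{\|x-y\|_\infty\le R}|w_x-w_y| .$$

**Theorem 3 (Convex level sets).** *For every integer $1\le R\le n$ and every $w^*\in\mathcal W(k,\rho)$,*
$$\mathcal R(f_R,w^*)\le C_\rho\,k\,\sigma^2\,(R^6+n/R)\log^2n .$$
*For $R=\lceil p^{1/14}\rceil$, the risk is at most $C_\rho k\sigma^2p^{3/7}\log^2p$.*

Fix $k$ and $\rho\le\frac1{16}$. Together with Theorem 1 and Proposition 2(i), this gives the best worst-case risk over $\mathcal W(k,\rho)$ among submodular functions of range $R$, for every $R$. Up to a factor of order $\log^2p$, it is
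$$\sigma^2\big(p^{3/7}+p^{1/2}/R\big).$$

The difficulty in the proof is that a dual certificate with small bias nearly saturates the edges close to the jump set, which seems to leave no capacity for the noise. The following property of the clustering function of [1] shows that enough is always left.

**Proposition 3 (Cliques).** *Let $F_Q(A)=\lambda|A|\,|Q\setminus A|$ on a finite set $Q$. Let $t\in B(F_Q)$, and order $Q$ by non-increasing $t$. Suppose that $\|r\|_\infty\le\lambda/2$, that $r(Q)=0$, and that $r(U)\le0$ for every initial segment $U$. Then $t+r\in B(F_Q)$.*

**Level set estimation.** Thresholding tolerates a bias that is small in $\ell_\infty$-norm. We may therefore use longer edges, provided that their weights fade near the border of the image. Let $d(x)$ be the $\ell_\infty$-distance from $x\in\mathbb Z^2$ to $\mathbb Z^2\setminus V$, let $\Lambda=32(\lambda/\sigma)(1+\log_2n)$, and set
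$$\theta_\ell(x,y)=\min\Big\{1,\frac{d(x)}{\Lambda\ell^3},\frac{d(y)}{\Lambda\ell^3}\Big\},$$
$$f_{\rm seg}(w)=\mu\sum_{\|x-y\|_1=1}|w_x-w_y|+\lambda\sum_{\ell\in\{1,2,4,\dots,n\}}\ \sum_{\|x-y\|_\infty\le\ell}\theta_\ell(x,y)|w_x-w_y| .$$

**Theorem 4 (Straight edges).** *Let $H=K\cap V$ with $K$ of type (b), and let $w^*=\nu1_H$ with $\nu\ge\sigma$. For the penalty $f_{\rm seg}$,*
$$\mathbb E\,\big|\{\hat w\ge\nu/2\}\,\Delta\,H\big|\le C_\rho(\sigma/\nu)^2p^{1/3}\log^{3/2}p .$$

Both penalties are cuts, so $\hat w$ is obtained by parametric maximum flow, and one level set by a single minimum cut [8].

## 6 Beyond Submodularity

Submodularity is essential in Theorem 1.

**Proposition 4.** *Let $f$ be zero on the convex hull of $\{\nu1_H:H\in\mathcal H\}$ and $+\infty$ elsewhere. Then $\max_{H\in\mathcal H}\mathcal R(f,\nu1_H)\le C\sigma^2\log^3p$.*

## 7 Conclusion

Submodular functions can exploit the convexity of level sets, but only down to the exponent $3/7$, and cuts already reach this limit. Several questions remain. The logarithmic gaps are open, and our constants are not tuned for practical image sizes. For mislabelled pixels on general regular convex shapes, Theorems 2 and 3 only place the exponent between $1/3$ and $3/7$. Finally, the lower bounds do not cover data-dependent weights, and their proof is specific to the plane.

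## A Proof of Proposition 1 and Corollary 1

**A convex function of the slope.** Let $H_-=H(0,\frac{3n}8)$, $H_+=H(0,\frac{5n}8)$ and $W=H_+\setminus H_-$. Since $\Phi\ge0$, both $\Phi(A\cup B)$ and $\Phi(A\cap B)$ are at most $\Phi(A)+\Phi(B)$. Hence, for $H\in\mathcal H$,
$$0\le\Phi(H_-\cup(W\cap H))=\Phi((H_-\cup H)\cap H_+)\le3M.\tag{1}$$
For $A\subset W$, let $G(A)=\Phi(H_-\cup A)-\Phi(H_-)$, and let $g$ be its Lovász extension. For $|a|\le\frac1{16}$ and $x\in W$, put $w^a_x=\frac{3n}4-x_2+ax_1\in(0,\frac n2)$. Then
$$\Psi(a):=\int_{n/4}^{3n/4}\Phi\big(H_-\cup(W\cap H(a,b))\big)\,db=\tfrac n2\Phi(H_-)+g(w^a).$$
As $w^a$ is affine in $a$, the function $\Psi$ is convex. By (1), it takes values in $[0,\frac32nM]$. The jumps of $\Psi'$ on $[0,\frac1{32}]$ therefore sum to at most $(16+32)\cdot\frac32nM=72nM$.

**Its kinks.** Fix a slope $a\in[0,\frac1{32}]$ with reduced denominator $q$. For a line $L$ of slope $a$, list $L\cap W$ from left to right. Consecutive abscissas differ by $q$. Let $P_j$ be the first $j$ points and $S_j$ the others. For $A\subset L\cap W$, put $G_L(A)=G((W\cap L^-)\cup A)-G(W\cap L^-)$, and define
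$$c_j(L)=G_L(P_j)+G_L(S_j)-G_L(L\cap W)\ge0 .$$

For $a'$ slightly larger than $a$, the decreasing order of $w^{a'}$ visits these lines from bottom to top, each from right to left. For $a'$ slightly smaller, it visits each line from left to right. Let $s^+$ and $s^-$ be the two greedy vectors, so that $\Psi'(a\pm)=\sum_xs^\pm_xx_1$. We have
$$s^+(S_j)=G_L(S_j),\qquad s^-(P_j)=G_L(P_j),\qquad s^\pm(L\cap W)=G_L(L\cap W).$$
Thus $(s^+-s^-)(S_j)=c_j(L)$, which vanishes for $j=0$. Summation by parts gives
$$\Psi'(a+)-\Psi'(a-)=q\sum_L\sum_jc_j(L).\tag{2}$$

**From steps to defects.** Suppose the line stays in the band $\frac{3n}8<x_2\le\frac{5n}8$ for $1\le x_1\le n$, as do all lines of $\mathcal L_q$. Then $L\subset W$ and $G_L(A)=\Phi(L^-\cup A)-\Phi(L^-)$. For $i<j$ and $I=P_j\setminus P_i$, submodularity gives
$$G_L(I)+G_L(L)\le G_L(P_j)+G_L(S_i),\qquad G_L(L\setminus I)\le G_L(P_i)+G_L(S_j).$$
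Adding these inequalities,
$$\Phi(L^-\cup I)-\Phi(L^-)+\Phi(L^+\setminus I)-\Phi(L^+)\le c_i(L)+c_j(L).\tag{3}$$
Summing over singletons $I$ yields $\kappa(L)\le2\sum_jc_j(L)$. With (2), this proves Proposition 1. ∎

**Proof of the corollary.** Let $q\le q_0:=n/(8D)$ and $L\in\mathcal L_q$. Then $L^\pm\in\mathcal H$ and $|L|\ge\lfloor n/q\rfloor\ge n/(2q)\ge4D$. By Cauchy–Schwarz,
$$\kappa(L)\ge2\tau\big(|L|-\sqrt{|L|D}\big)\ge\tau n/(2q).$$
Each slope has at least $nq/8$ intercepts, so it contributes at least $\tau n^2q/16$ to the sum in Proposition 1. Coprime pairs have positive density, so the denominators of the reduced fractions in $[0,\frac1{32}]$ with $q\le q_0$ sum to at least $cq_0^3$. (The fraction $0/1$ handles bounded $q_0\ge1$.) Hence $nM\ge c\tau n^2q_0^3$. ∎

## B Proof of Theorem 1

Let $m(z)=\min_wf(w)+\frac12\|w-z\|^2$. This function is convex, with gradient $z-\hat w(z)$. It is also submodular. Indeed, if $w,w'$ are optimal for $z,z'$, use $w\vee w'$ at $z\vee z'$ and $w\wedge w'$ at $z\wedge z'$. Neither the total penalty nor the total quadratic term increases.

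Hence $\bar m(w)=\mathbb E\,m(w+\sigma\varepsilon)$ is convex and submodular, and $\nabla\bar m(w)=w-\mathbb E\,\hat w(w+\sigma\varepsilon)$. Define the non-negative submodular function
$$\Phi(A)=\nu^{-1}\big[\bar m(\nu1_A)-\min_B\bar m(\nu1_B)\big].$$
Let $\eta_I(H)^2=\mathbb E\|(\hat w-w^*)_I\|^2$ for $w^*=\nu1_H$, and let $\eta=\max_{H\in\mathcal H}\eta_V(H)$.

**Half-planes are cheap.** For $H\in\mathcal H$, we have $\|\nabla\bar m(\nu1_H)\|\le\eta$, and $\|1_B-1_H\|\le n$ for all $B$. Convexity gives $\Phi(H)\le n\eta$.

**Defects are expensive.** Let $I\ne\varnothing$, $u=(1_{H\Delta I}-1_H)/\sqrt{|I|}$ and $\psi(t)=\bar m(\nu1_H+tu)$. Write $\mathbb E_t$ for expectation when $z$ has mean $\nu1_H+tu$. Then
$$\psi'(t)=t-\mathbb E_t\big[u^\top(\hat w-\nu1_H)\big].$$
The likelihood ratio with respect to $t=0$ has second moment $e^{t^2/\sigma^2}$. By Cauchy–Schwarz, as in [13], the expectation is at most $2\eta_I(H)$ for $0\le t\le\sigma$. Since $\psi'$ is non-decreasing, $\psi'(t)\ge\min\{t,\sigma\}-2\eta_I(H)$ for all $t\ge0$. Integrating up to $\nu\sqrt{|I|}\ge\sigma$ gives
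$$\Phi(H\Delta I)-\Phi(H)\ge\sqrt{|I|}\,\big(\sigma/2-2\eta_I(H)\big).\tag{4}$$

**Combining the two.** Let $D=\max\{1,16\eta^2/\sigma^2\}$. If $D>n/8$, we are done. Otherwise, Corollary 1 applies with $\tau=\sigma/2$ and $\gamma_x=4\eta_{\{x\}}(H)/\sigma$. It gives $n\sigma\sqrt D\ge c\sigma n^4/D^3$, that is, $D\ge cn^{6/7}$. As $n$ is large, $D>1$, and so $\eta^2\ge c\sigma^2p^{3/7}$. ∎

## C Proof of Theorem 2

Put $\tilde F(A)=F(A)+(\alpha-\nu/2)|A|$. The set $\hat A=\{\hat w\ge\alpha\}$ attains
$$m(z)=\min_A\ \tilde F(A)+\tfrac1{2\nu}\|z-\nu1_A\|^2 .$$
As in Appendix B, $m$ is submodular. It is a minimum of finitely many quadratics, with gradient $z/\nu-1_{\hat A}$ almost everywhere. Its Gaussian average thus satisfies $\nabla\bar m(w)=w/\nu-\mathbb E1_{\hat A}$, whose entries lie in $[-1,1]$ on $[0,\nu]^V$. Consequently, $\Phi(A)=\bar m(\nu1_A)-\min_B\bar m(\nu1_B)$ is submodular with $0\le\Phi\le\nu n^2$.

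Let $\pi_x=\mathbb P(x\in\hat A\Delta H)$ for $w^*=\nu1_H$. Moving coordinate $x$ and changing measure as before,
$$\Phi(H\Delta\{x\})-\Phi(H)=\int_0^\nu\Big(\frac t\nu-\mathbb P_t(x\in\hat A\Delta H)\Big)dt\ge\frac\nu2\Big(1-2e^{\nu^2/(2\sigma^2)}\sqrt{\pi_x}\Big).$$
Let $D=\max\{1,\,4e^{\nu^2/\sigma^2}\max_H\mathbb E|\hat A\Delta H|\}$. Either $D>n/8$, or Corollary 1 gives $\nu n^2\ge c\nu n^4/D^3$. In both cases $D\ge cn^{2/3}>1$. ∎

## D Proof of Proposition 2

**(i)** By Theorem 1, we may assume $R\le n/64$. Take $q=32R$ and $L\in\mathcal L_q$ of slope $1/q$, so that $|L|\ge n/(64R)$. The $\ell_\infty$-balls $N_x$ of radius $R$ around the points $x\in L$ are disjoint. In particular, $L^-$ and $L^+\setminus\{x\}$ agree on $N_x$, so
$$F(L^-\cup\{x\})-F(L^-)=F(L^+)-F(L^+\setminus\{x\})=:\beta_x .$$

Suppose $\beta_x\le0$. Take $w^*=\nu1_{L^-}$ and consider the event $\varepsilon_x\ge1$. If $|\hat w-w^*|<\sigma/2$ on $N_x$, then $\hat A=\{\hat w\ge\nu/2\}$ agrees with $L^-$ on $N_x$. By Section 2,
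$$z_x-\hat w_x\le F(\hat A\cup\{x\})-F(\hat A)=\beta_x\le0 .$$
Thus $\hat w_x\ge\sigma$, a contradiction. Hence $\mathbb E\|(\hat w-w^*)_{N_x}\|^2\ge c\sigma^2$.

If $\beta_x\ge0$, the same argument applies with $w^*=\nu1_{L^+}$ and $\varepsilon_x\le-1$. Summing over $x$, the risks at these two images add up to at least $c\sigma^2|L|$. ∎

**(ii)** Take $\Phi$ from Appendix B, with $\eta^2$ now the maximal risk over $\mathcal H_0$. Then (1) and (4) hold on $\mathcal H_0$, with $M=n\eta$. Let $L$ range over the $n/4$ rows of $W$. For $n/4\le j\le3n/4$, diminishing returns and telescoping give
$$\sum_LG_L(P_j)\le G(W\cap\{x_1\le j\})\le3M .$$
The same bound holds for $S_j$, and $\sum_LG_L(L)=G(W)\ge-M$. Hence $\sum_Lc_j(L)\le7n\eta$.

Let $D=1+\lfloor64\eta^2/\sigma^2\rfloor$. We may assume $D\le n/2$. In each row, take $D$ consecutive intervals of length $\ell=\lfloor n/(2D)\rfloor$, starting after column $n/4$. By (4) and Cauchy–Schwarz, the left sides of (3) for one row sum to at least $\sqrt\ell\,(\sigma D-4\eta\sqrt D)\ge\sigma D\sqrt\ell/2$. Summing over rows gives $n\sigma D\sqrt\ell/8\le14Dn\eta$. Therefore $n/(4D)\le\ell\le CD$, and $D\ge c\sqrt n$. ∎

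## E Proof of Proposition 3

Let $h=F_Q-t\ge0$. Given $A\subset Q$, let $U$ be the initial segment of the same size, and let $j=|A\setminus U|=|U\setminus A|$. Then $h(U)\le h(A)$, so
$$2h(A)\ge h(A)+h(U)=h(A\cup U)+h(A\cap U)+2\lambda j^2\ge2\lambda j .$$
Hence $r(A)\le r(U)+2j\|r\|_\infty\le\lambda j\le h(A)$. ∎

## F Proof of Theorems 3 and 4

For $v\in\mathbb Z^2\setminus\{0\}$, let $\mathrm{TV}_v(w)=\sum_{x,x+v\in V}|w_{x+v}-w_x|$. Its subgradients at $w^*$ are the vectors $(\delta\varphi)_x=\varphi_{x-v}-\varphi_x$. Here the *flow* $\varphi_x\in[-1,1]$ equals $\operatorname{sign}(w^*_{x+v}-w^*_x)$ at jumps, and vanishes unless $x,x+v\in V$.

Our penalties are weighted sums of terms $|w_x-w_y|$. Choosing such a flow on each term gives a subgradient $s^0\in\partial f(w^*)$, and we keep parallel terms separate. The first lemma controls the bias with interpolated flows, a device from the one-dimensional theory [14]. The second controls the noise.

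**Lemma 1.** *For $w^*\in\mathcal W(k,\rho)$ and $0<\|v\|_\infty\le n$, there is a flow $\varphi^v$ with $\|\delta\varphi^v\|^2\le C_\rho k\|v\|^2\log n$.*

*Proof.* Let $P$ range over the cosets of $\mathbb Zv$ in $\mathbb Z^2$. We first show that a convex set $K\subset\Omega$ containing a disc of radius $\rho\operatorname{diam}K$ satisfies
$$\sum_{P:\,P\cap K\ne\varnothing}\frac1{|P\cap K|}\le C_\rho\|v\|^2\log n.\tag{5}$$
The length of the chord of $K$ parallel to $v$ is a concave function of its offset, with maximum at least $2\rho\operatorname{diam}K$. At distance $t$ from the nearer supporting line, it is therefore at least $2\rho t$. A coset that meets this chord has at least $\max\{1,2\rho t/\|v\|-1\}\ge\rho t/\|v\|$ points in it.

Write $v=jv_0$ with $v_0$ primitive and $j\ge1$. Lattice lines parallel to $v$ are $1/\|v_0\|$ apart, and each carries $j$ cosets. The sum in (5) is thus at most
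$$2j\Big(1+\sum_{1\le i\le2n\|v_0\|}\frac{\|v\|\,\|v_0\|}{\rho i}\Big),$$
which proves (5).

On each $P\cap V$, define $\varphi^v$ by linear interpolation between its prescribed values at the jumps and the value zero just beyond the two ends. If $w^*$ is constant on $P\cap V$, this flow is zero. Otherwise $w^*$ is unimodal along $P$. Then $\delta\varphi^v$ vanishes except on the first, the highest and the last constant run, and such a run $I$ contributes at most $4/|I|$ to $\|\delta\varphi^v\|^2$.

The highest run is $P\cap K_i$ for some $i$. Any other end run consists of all points of $P\cap V$ on one side of some $K_i$. If $K_i$ has type (b), this run is $P\cap(\Omega\setminus K_i)$. In these cases (5) applies, with $\rho/\sqrt2$ in place of $\rho$. If $K_i$ has type (a), the run has at least $\rho n/(2\|v\|)$ points, and at most $2n\|v\|$ cosets meet $V$. Summing over $i$ completes the proof. ∎

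**Lemma 2.** *Fix deterministic flows, with subgradient $s^0$. Suppose $V$ is partitioned into $N$ cells on which $w^*$ is constant, each of one of the following kinds:*

- *a clique, in which every pair carries a term of weight $\lambda$;*
- *a dyadic square, in which every nearest-neighbor pair carries a term of weight $\mu$ with zero flow.*

*Then there is a random $s\in\partial f(w^*)$ such that $\sigma\varepsilon-s=\xi-s^0$ and $\mathbb E\|\xi\|^2\le C\sigma^2N\log n$.*

*Proof.* On a clique $Q$, its terms of weight $\lambda$ contribute to $s^0$ a deterministic vector $t\in B(F_Q)$. Since $w^*$ is constant on $Q$, we may replace $t$ by any point of $B(F_Q)$. Order $Q$ as in Proposition 3, and let $\xi_Q$ be the projection of $\sigma\varepsilon_Q$ on the cone of non-increasing vectors. It is known that $\mathbb E\|\xi_Q\|^2=\sigma^2\sum_{j\le|Q|}1/j$ [15].

The residual $r=\sigma\varepsilon_Q-\xi_Q$ lies in the polar cone, so $r(Q)=0$ and $r(U)\le0$ on initial segments. The entries of $\xi_Q$ are averages of those of $\sigma\varepsilon_Q$. Hence $\|r\|_\infty\le\lambda/2$ when $\|\varepsilon\|_\infty\le4\sqrt{\log n}$. In that case, Proposition 3 lets us replace $t$ by $t+r$.

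On a square $Q$, we use a variant of the estimate of [4]. Let $\xi_Q$ be constant and equal to the mean of $\sigma\varepsilon_Q$, so that $\mathbb E\|\xi_Q\|^2=\sigma^2$. Expand $\sigma\varepsilon_Q-\xi_Q$ in the orthonormal Haar basis. A Haar function on a subsquare of side $\ell$ has values $\pm1/\ell$, and has zero row sums or zero column sums. It is thus the image under $\delta$ of a horizontal or vertical flow inside the subsquare, bounded by $1/2$.

A given edge is used by at most two Haar functions per scale. The total flow on it is therefore a centered Gaussian with variance at most $\frac12\sigma^2\log_2n\le\sigma^2\log n$. It can be carried by the term of weight $\mu$ when its absolute value is at most $\mu$.

By a union bound, all these conditions hold outside an event of probability at most $6n^{-6}$. On that event, take $s=s^0$ and $\xi=\sigma\varepsilon$. By Cauchy–Schwarz, this adds at most $C\sigma^2$ to $\mathbb E\|\xi\|^2$. ∎

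**Flows on the terms of weight $\mu$.** Fix an integer $T\ge1$ and $v\in\{(1,0),(0,1)\}$. Let $t_x$ be the distance from the edge $(x,x+v)$ to the nearest jump on the same line, and let $\chi_x=(1-t_x/T)_+$. We use the flow $\chi\varphi^v$, for which
$$\delta(\chi\varphi^v)_x=\chi_x(\delta\varphi^v)_x+(\chi_{x-v}-\chi_x)\varphi^v_{x-v}.\tag{6}$$
The first term has squared norm at most $C_\rho k\log n$. The second is bounded by $1/T$ and is supported on at most $2T$ pixels per jump, so its squared norm is at most $4kn/T$.

Call a dyadic square *near* if it comes within $\ell_\infty$-distance $T$ of an endpoint of a nearest-neighbor jump. Any other dyadic square is a cell of the second kind in Lemma 2.

**Proof of Theorem 3.** Take $T=R$, and use $\varphi^v$ on the terms of weight $\lambda$. By Lemma 1, (6) and the triangle inequality over $v$,
$$\|s^0\|^2\le C_\rho k\big[\lambda^2R^6\log n+\mu^2(\log n+n/R)\big]\le C_\rho k\sigma^2(R^6+n/R)\log^2n,$$
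where we used $R^6+n/R\ge n^{6/7}\ge\log n$.

Starting from $V$, split every near square of side greater than $R$ into four. Each $\partial K_i$ has length at most $4n$, so there are at most $Ckn/\ell$ near squares of any side $\ell>R/2$. The process ends with at most $Ckn/R$ squares.

Cut the remaining near squares into the constant sets of $w^*$, which are cliques. Each $K_i$ cuts at most $Cn/R$ of these squares, and the $K_i$ are nested. Hence $N\le Ckn/R$.

For $s\in\partial f(w^*)$, the proximal operator maps $w^*+s$ to $w^*$. It is non-expansive, so $\|\hat w-w^*\|\le\|\sigma\varepsilon-s\|$, as in [16]. Lemma 2 now gives $\mathcal R(f_R,w^*)\le2\|s^0\|^2+2\mathbb E\|\xi\|^2$, and the bound follows. ∎

**Proof of Theorem 4.** For a half-plane, all jumps in a direction $v$ have the same sign. Use this constant sign (either sign if there is no jump) as the flow on all terms of weight $\lambda\theta_\ell$ in direction $v$.

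The weight $\theta_\ell$ vanishes when an endpoint leaves $V$, and $|\theta_\ell(x-v,x)-\theta_\ell(x,x+v)|\le1/(\Lambda\ell^2)$ for $\|v\|_\infty\le\ell$. There are at most $4\ell^2$ such $v$ up to sign. These terms therefore contribute at most $4\lambda(1+\log_2n)/\Lambda=\sigma/8$ in absolute value to each entry of $s^0$. With $T=\lceil16\mu/\sigma\rceil$, (6) gives
$$s^0=b+b',\qquad\|b\|_\infty\le\sigma/4,\qquad\|b'\|^2\le C_\rho\sigma^2\log^3n .$$

Starting from $V$, split a near square of side $\ell\ge2$ whenever it contains a pixel with $d(x)<\Lambda\ell^3$. Each remaining near square is a clique, and $w^*$ cuts it into at most two cells.

Along the segment separating $K$ from $\Omega\setminus K$, the distance to $\partial\Omega$ is concave. It is at least $\rho n$ at the point between the centers of the two discs in (b). The points of the segment within $C\Lambda\ell^3$ of $\partial\Omega$ thus form at most two intervals, of total length at most $C_\rho\min\{n,\Lambda\ell^3\}$. Since $T\le C\Lambda$, every split square of side $\ell$ lies within $C(\ell+T)$ of these intervals. Summing over dyadic $\ell$,
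$$N\le C_\rho\sum_\ell\frac{\ell+T}{\ell^2}\min\{n,\Lambda\ell^3\}\le C_\rho\big(\Lambda^{1/3}n^{2/3}+T\Lambda^{2/3}n^{1/3}\big)\le C_\rho n^{2/3}\sqrt{\log n}.$$

Let $\hat A=\{\hat w\ge\nu/2\}$ and $u=1_{\hat A}-1_H$, and take $s$ from Lemma 2. The subgradient inequality and the optimality of $\hat A$ give
$$s^\top u\le F(\hat A)-F(H)\le\sigma\varepsilon^\top u-\tfrac\nu2\|u\|^2 .$$
Since $\|u\|_1=\|u\|^2=|\hat A\Delta H|$, it follows that $\frac\nu4\|u\|^2\le\|\xi-b'\|\,\|u\|$. Hence $\mathbb E|\hat A\Delta H|\le16\,\mathbb E\|\xi-b'\|^2/\nu^2$, and the bound follows. ∎

## G Proof of Proposition 4

Fix $H\in\mathcal H$. We claim that, for $k\ge1$, the sets $H\Delta H'$ of size at most $k$, with $H'\in\mathcal H$, together cover at most $Ck\log n$ pixels. The argument is a lattice version of the cap covering of [17].

Define $H$ by a line that contains no pixel, and cut the two sides of $\Omega$ into four triangles of area at least $cn^2$. Let $x$ be a covered pixel in such a triangle $\mathcal T$. It lies in a closed half-plane containing at most $k$ pixels of $\mathcal T$.

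Let $\beta_1,\beta_2\le\beta_3$ be the barycentric coordinates of $x$. The parallelogram $\{|\beta_i'-\beta_i|\le\beta_i/2,\ i=1,2\}$ lies in $\mathcal T$ and is symmetric about $x$, so it contains at most $2k$ pixels. By van der Corput's theorem [18], a convex body symmetric about a lattice point, with area greater than $4k$, contains more than $2k$ lattice points. Hence $\beta_1\beta_2\le Ck/n^2$.

Splitting dyadically in $\beta_1$ covers this region of $\mathcal T$ by $O(\log n)$ convex sets of area $O(k)$. By Pick's formula, each contains $O(k)$ pixels unless they are collinear. If they are collinear, only the first $k$ and the last $k$ can be covered. Repeating this for each vertex of each triangle proves the claim.

Now change the signs of the coordinates in $H$, in both $\hat w-w^*$ and $\varepsilon$. The error becomes $u=\sum_Sa_S1_S$, with $a_S\ge0$ and $S$ ranging over the non-empty sets $H\Delta H'$. As $\hat w$ is a projection, $\|u\|^2\le\sigma\varepsilon^\top u$. There are $O(n^4)$ such sets, so $Z=\max_S|\varepsilon(S)|/\sqrt{|S|}$ satisfies $\mathbb EZ^2\le C\log n$.

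Let $u_j$ collect the terms with $2^{j-1}<|S|\le2^j$. By the claim,
$$\varepsilon^\top u_j\le Z\,2^{(1-j)/2}\|u_j\|_1\le CZ\sqrt{\log n}\,\|u_j\| .$$
There are $O(\log n)$ groups, and $\sum_j\|u_j\|^2\le\|u\|^2$ because $u_j\ge0$. Hence $\|u\|\le C\sigma Z\log n$, and we conclude by squaring and taking expectations. ∎
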